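# Momentum as Averaging: Towards a Short Analysis of Tuning-Free Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (AFL) can converge on arbitrarily heterogeneous data with stepsizes that use no problem constants. This is the main theorem of Yan et al. (2025b), proved for their algorithm **AdaMasFL**. However, the proof tracks correlated estimation errors and compares every stale local direction with the current server momentum. We give a short proof that needs neither step. It rests on an exact identity: for long enough horizons, the vector broadcast by the server is a convex combination of past global control variates. Its bias is then governed by the age of the stored gradients, and its variance by the chance that a stored gradient survives from one round to another. We recover the theorem with the same stepsizes, with explicit constants, and without the three terms containing $\sqrt{L\sigma}$. The same identity also proves the companion theorem for the unnormalized algorithm **MasFL**.

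## 1. Introduction

In federated learning, a server trains a model on data held by many clients. Asynchronous protocols spare the server from waiting for slow clients, at the price of updates computed from outdated models. Yan et al. (2025b) combine momentum, control variates and normalized local steps in this setting. With $S$ clients per round, $K$ local steps and $T$ rounds, they obtain an average gradient norm of order $(SKT)^{-1/4}$, without a heterogeneity bound and without tuning.

Two difficulties account for most of their proof. 1) **Correlated Errors:** The estimator fed into the momentum is biased, so its errors in different rounds are not orthogonal. Bounding their sum takes a variance formula for client sampling, a recursion for the control variates, and an estimate of all cross terms. 2) **Stale Momentum:** Descent is measured against the current server momentum, whereas clients hold older copies. Every momentum increment during a delay must therefore be bounded as well.

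This suggests two questions:

*(i) Can the momentum be analyzed without analyzing the estimator that is fed into it?*

*(ii) Can a stale local direction be compared directly with the true gradient?*

### 1.1. Main Contributions

Both answers are yes.

- We show that the server momentum and the broadcast vector are convex combinations of past global control variates, with deterministic weights (Lemma A.1). Each of the $N$ clients thus has total weight exactly $1/N$ on every sample path, so heterogeneity never enters.
- We prove the main theorem, on AdaMasFL, from this identity, one covariance estimate (Lemma A.2) and the triangle inequality. Up to numerical constants, our bound is term by term no larger than the original (Theorem 4.1).
- We use the same two lemmas to prove the theorem on MasFL (Theorem 3.1).

The theorems keep their original numbers. The proof of the main theorem consists of Appendices A and C only.

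### 1.2. Related Work

The algorithms and rates are due to Yan et al. (2025b), and we know of no other proof of either theorem. Their methods build on SCAFFOLD (Karimireddy et al., 2020), its momentum variant (Cheng et al., 2024) and the synchronous tuning-free method PAdaMFed (Yan et al., 2025a). Pan et al. (2026) obtain tuning-free guarantees for a different, synchronous algorithm based on clipping.

Our treatment of normalization follows Cutkosky & Mehta (2020), who reduce descent to the error of the unnormalized direction and split that error into drift and noise. The global control variate is the table average of SAG (Schmidt et al., 2017), and the input of the momentum is the SAGA estimator. Defazio et al. (2014) observed that these two differ only in the weight given to the newest correction. Lemma A.1 carries their observation through the momentum recursion, and the resulting weights are those of quasi-hyperbolic momentum (Ma & Yarats, 2019). Treating a table average as a delayed gradient also underlies DuDe-ASGD (Wang et al., 2024) and Ringleader ASGD (Maranjyan & Richtárik, 2025). For MasFL we additionally use the standard SCAFFOLD recursion for stored gradients and the descent inequality used for PAGE (Li et al., 2021). Both are derived below.

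## 2. Problem Setup

The goal is to solve
$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta):=\mathbb E_{\xi\sim\mathcal D_i}[F(\theta;\xi)],$$
starting from $\theta^0$ with $\Delta:=f(\theta^0)-\inf f<\infty$. The distributions $\mathcal D_i$ may be unrelated.

**Assumption 2.1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2** (Stochastic Gradient). For all $i$ and $\theta$, and $\xi\sim\mathcal D_i$, the vector $\nabla F(\theta;\xi)-\nabla f_i(\theta)$ has mean zero and second moment at most $\sigma^2$.

**Assumption 2.3** (Bounded Delay). The update offered by client $i$ in round $t$ starts from the model of round $t-\tau_i^t$, where $0\le\tau_i^t\le\min\{t,\tau_{\max}\}$. We write $\bar\tau:=\frac1{NT}\sum_{i,t}\tau_i^t$.

We work in the probability model of the original proofs, where it is used to compute $\mathbb E[v^t\mid\mathcal F^t]$ (Yan et al., 2025b, Appendices C and D.1). The delays are arbitrary but nonrandom. Each selection $\mathcal S_t$ is a uniform $S$-element set of clients. The selections and the samples $\xi_i^{t,k}\sim\mathcal D_i$ are mutually independent. In particular, the updates of different rounds use different samples. Remark C.1 treats a server that reads the same buffered update more than once.

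## 3. Momentum as Averaging in MasFL

### 3.1. Algorithm Design

We recall the algorithm of Yan et al. (2025b). Sums over $k$ run from $0$ to $K-1$. It is initialized by $\theta_i^{-1,k}=\theta^0$ and
$$c_i^0=\tilde c_i^0=\frac1K\sum_k\nabla F(\theta^0;\xi_i^{-1,k}),\qquad u^0=g^0=c^0=\frac1N\sum_i c_i^0 .$$

**Client Side.** For round $t\ge0$, client $i$ sets $\theta_i^{t,0}=\theta^{t-\tau_i^t}$ and computes
$$g_i^{t,k}=u^{t-\tau_i^t}+\beta\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\tilde c_i^{\,r}\big),\qquad \theta_i^{t,k+1}=\theta_i^{t,k}-\eta g_i^{t,k}. \tag{1}$$
It reports $\tilde c_i^{t+1}=\frac1K\sum_k\nabla F(\theta_i^{t,k};\xi_i^{t,k})$. The original pseudocode has $r=t$, while equation (18) of the original proof uses $r=t-\tau_i^t$. To cover both, we allow any nonrandom $r=r_i^t\in[t-\tau_i^t,t]$.

**Server Side.** The server sets $c_i^{t+1}=\tilde c_i^{t+1}$ for $i\in\mathcal S_t$, and $c_i^{t+1}=c_i^t$ otherwise. It then computes
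$$c^{t+1}=\frac1N\sum_i c_i^{t+1},\qquad g^{t+1}=(1-\beta)g^t+\beta\Big(c^t+\frac1S\sum_{i\in\mathcal S_t}(c_i^{t+1}-c_i^t)\Big), \tag{2}$$
and broadcasts $\theta^{t+1}=\theta^t-\gamma g^{t+1}$ and $u^{t+1}=\beta c^{t+1}+(1-\beta)g^{t+1}$.

### 3.2. Theoretical Analysis of MasFL

The sum over $\mathcal S_t$ in (2) equals $N(c^{t+1}-c^t)$. Hence $g$ is a fixed linear filter of $c$, whichever clients are selected. The weights of this filter are nonnegative once $\beta\le S/N$. This leads to the following result, proved in Appendix B.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Run MasFL with $\beta=\sqrt{SK/T}$ and $\gamma=\beta/(4L)$, and suppose that $\beta\tau_{\max}\le\frac12$ and $\eta KL\le\frac1{24}$. If $T\ge16KN^4/S^3$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{8L\Delta+36\sigma^2}{\sqrt{SKT}}+\frac{S\sigma^2}{T}.$$

The original hypothesis is $4\beta^2\tau_{\max}^2+80e^2\eta^2K^2L^2\le1-\beta$, which implies both of our stepsize conditions. For $T\ge S^3K$, our last term is at most $\sigma^2/\sqrt{SKT}$. We therefore obtain the original conclusion, namely the bound $\mathcal O\big(\frac{L\Delta+\sigma^2}{\sqrt{SKT}}+\frac{\sigma^2}T+\frac{L^2\sigma^2}{NKT}\big)$ for sufficiently large $T$.

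## 4. Momentum as Averaging in AdaMasFL

### 4.1. Algorithm Design

AdaMasFL changes only the two model updates. Clients take normalized steps, and the server averages their rescaled displacements:
$$\theta_i^{t,k+1}=\theta_i^{t,k}-\eta\frac{g_i^{t,k}}{\|g_i^{t,k}\|},\qquad \theta^{t+1}=\theta^t-\frac{\gamma}{SK}\sum_{i\in\mathcal S_t}\sum_k\frac{g_i^{t,k}}{\|g_i^{t,k}\|}. \tag{3}$$
We read $0/\|0\|$ as $0$.

### 4.2. Theoretical Analysis of AdaMasFL

The main theorem is proved in Appendix C.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold. Run AdaMasFL with $\gamma=\frac{(SK)^{1/4}}{T^{3/4}}$, $\eta=\frac1{K\sqrt T}$ and $\beta=\sqrt{\frac{SK}T}$. If $T\ge KN^2/S$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|\le\frac{\Delta+13L+8\sigma}{(SKT)^{1/4}}+4\sigma\sqrt{\frac{SK}T}+\frac{\bar\tau\sigma}{\sqrt T}+10\tau_{\max}L\frac{(SK)^{1/4}}{T^{3/4}}.$$

For sufficiently large $T$, the original theorem bounds the same quantity by a constant times
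$$\frac{\Delta+L+\sigma+\sqrt{L\sigma}}{(SKT)^{1/4}}+\sigma\sqrt{\frac{SK}T}+\bar\tau\sigma\sqrt{\frac ST}+\tau_{\max}L\frac{(SK)^{1/4}}{T^{3/4}}+\frac{\sqrt{L\sigma\tau_{\max}}}{T^{3/8}(SK)^{1/8}}+\bar\tau\sqrt{L\sigma\tau_{\max}}\frac{(SK)^{3/8}}{T^{7/8}}.$$
Its first four terms already dominate ours, up to numerical constants. Our threshold on $T$ involves none of $L$, $\sigma$, $\Delta$ and $\tau_{\max}$. It is also implicit in the original proof, which discards from its equation (15) a term of order $L(SKT)^{-1/4}\big(KN^2/(ST)\big)^{3/4}$.

## 5. Comparisons with the Existing Analysis

Table 1 shows what happens to each part of the original proof of Theorem 4.1.

**Table 1:** Ingredients of the two proofs.

| Ingredient | Yan et al. (2025b) | This paper |
|---|---|---|
| Variance of a sampled average | Lemma B.1 | Not needed |
| Error of the control variates | Second-moment recursion (Lemma D.2) | Mean age is at most $N/S$ |
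| Increments of the control variates | Lemma D.2 | Not needed |
| Momentum error | Second moments and cross terms of biased errors (Section D.1) | Convex combination and one noise covariance |
| Stale versus current momentum | Section D.2 | Not needed |
| Bounded steps and normalized descent | Lemma D.1 and equation (11) | Kept, applied directly to local directions |

The $\sqrt{L\sigma}$ terms of the original bound come from products of bias and noise. We separate the two before squaring, so no such products arise.

## 6. Conclusions

For long horizons, the server in MasFL and AdaMasFL broadcasts a weighted average of past stochastic gradients in which all clients count equally. Its bias is bounded by smoothness and its noise by orthogonality. This proves both convergence theorems, and sharpens the tuning-free one.

## References

Cheng, Z., Huang, X., Wu, P., and Yuan, K. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.

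Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Ma, J. and Yarats, D. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

Maranjyan, A. and Richtárik, P. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.

Pan, L., Yang, S., and Yang, J. NBCLT: Parameter-agnostic norm-ball clipped local training. arXiv:2610.17913, 2026.

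Schmidt, M., Le Roux, N., and Bach, F. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 162:83–112, 2017.

Wang, X., Sun, Y., Wai, H.-T., and Zhang, J. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024.

Yan, W., Zhang, K., Wang, X., and Cao, X. Problem-parameter-free federated learning. *ICLR*, 2025a.

Yan, W., Zhong, X., Wang, X., and Zhang, Y.-J. A. Momentum-driven adaptivity: Towards tuning-free asynchronous federated learning. *ICML*, PMLR 267:70410–70441, 2025b.

## A. Technical Lemmas

Both lemmas hold for both algorithms. Write
$$\tau:=\tau_{\max},\qquad p:=\frac SN,\qquad \lambda:=\frac\beta p,\qquad \varepsilon:=(SKT)^{-1/4}.$$
In both theorems $T\ge KN^2/S$, so
$$\beta\le\lambda\le1,\qquad \frac{\lambda}{NK}=\frac1{\beta T}=\varepsilon^2\le1. \tag{4}$$

Extend a sequence $(x^t)_{t\ge0}$ by $x^t:=x^0$ for $t<0$. For $\alpha\in[0,1]$, define
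$$(A_\alpha x)^t:=\sum_{j\ge0}w_jx^{t-j},\qquad w_0:=\alpha,\quad w_j:=(1-\alpha)\beta(1-\beta)^{j-1}\quad(j\ge1).$$
These weights are nonnegative, with $\sum_jw_j=1$ and $\sum_jjw_j\le1/\beta$.

**Lemma A.1.** *We have $g=A_\lambda c$ and $u=A_\mu c$, where $\mu:=\beta+(1-\beta)\lambda\le\min\{1,2\lambda\}$.*

*Proof.* Let $m:=A_0c$. Then $m^0=c^0$, $m^{t+1}=(1-\beta)m^t+\beta c^t$, and $A_\alpha c=\alpha c+(1-\alpha)m$. The identity $g^t=\lambda c^t+(1-\lambda)m^t$ holds at $t=0$. If it holds at $t$, then (2) gives
$$g^{t+1}=(1-\beta)g^t+\beta c^t+\lambda(c^{t+1}-c^t)=\lambda c^{t+1}+(1-\lambda)\big((1-\beta)m^t+\beta c^t\big),$$
which is the identity at $t+1$. Finally, $u=\beta c+(1-\beta)g=\mu c+(1-\mu)m$. $\square$

Let $\ell_i^t$ be the last round before $t$ in which client $i$ was selected, or $-1$ if there is none. Then $c_i^t=\tilde c_i^{\,\ell_i^t+1}$. The noise in a report and the noise in $c^t$ are, respectively,
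$$\zeta_i^t:=\frac1K\sum_k\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\nabla f_i(\theta_i^{t,k})\big)\quad(t\ge-1),\qquad z^t:=\frac1N\sum_i\zeta_i^{\ell_i^t}.$$

**Lemma A.2.** *We have $\mathbb E\|\zeta_i^t\|^2\le\sigma^2/K$. Moreover, for $\alpha\in\{\lambda,\mu\}$ and $0\le t\le T$,*
$$\mathbb E\|(A_\alpha z)^t\|^2\le\frac{\sigma^2}{NK}\big(4\lambda+(1-\beta)^t\big)=4\sigma^2\varepsilon^2+\frac{\sigma^2(1-\beta)^t}{NK}.$$

*Proof.* Condition on all the selections, which leaves the law of the samples unchanged. List the samples in lexicographic order of $(t,i,k)$. Each point $\theta_i^{t,k}$ is determined by the samples preceding $\xi_i^{t,k}$, so the gradient errors are martingale differences. Hence the $\zeta_i^t$ are conditionally orthogonal, with second moments at most $\sigma^2/K$. Averaging over the selections gives, for $a,a'\ge0$,
$$\mathbb E\langle z^a,z^{a'}\rangle\le\frac{\sigma^2}{N^2K}\sum_i\mathbb P(\ell_i^a=\ell_i^{a'})=\frac{\sigma^2}{NK}(1-p)^{|a-a'|}. \tag{5}$$
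The equality holds because $\ell_i^a=\ell_i^{a'}$ exactly when client $i$ is missed in the $|a-a'|$ intervening rounds.

Collecting the negative times at time $0$, write $(A_\alpha z)^t=\sum_{a=0}^tv_az^a$. The $v_a$ sum to one, and
$$0\le v_a\le\beta+\alpha\mathbf 1\{a=t\}+(1-\beta)^t\mathbf 1\{a=0\}.$$
Thus, for every $a'$,
$$\sum_av_a(1-p)^{|a-a'|}\le\frac{2\beta}p+\alpha+(1-\beta)^t\le4\lambda+(1-\beta)^t .$$
Multiply by $v_{a'}$, sum over $a'$, and apply (5). $\square$

## B. Proof of Theorem 3.1

The condition on $T$ says that $\beta\le p^2/4$. Consequently
$$\beta\le\lambda\le\tfrac14,\qquad \mu\le2\lambda\le\sqrt\beta,\qquad \beta(\tau+1)\le1 .$$

The steps of MasFL are not bounded, so we measure them in the norm
$$\|x_i^t\|_T:=\Big(\frac1{NT}\sum_i\sum_{t=0}^{T-1}\mathbb E\|x_i^t\|^2\Big)^{1/2}.$$
All norms below are finite, by induction from Assumptions 2.1 and 2.2. Put
$$G:=\|g^{t+1}\|_T,\qquad D:=L\max_{k<K}\|\theta_i^{t,k}-\theta^t\|_T.$$

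If $x$ vanishes at negative times, a fixed backward shift does not increase its norm. For nonrandom lags $0\le n_i^t\le n$, summing over the possible shifts therefore gives
$$\|x_i^{t-n_i^t}\|_T\le\sqrt{n+1}\,\|x_i^t\|_T,\qquad L\|\theta^t-\theta^{t-n_i^t}\|_T\le nL\gamma G=\frac{n\beta G}4. \tag{6}$$

### B.1. Analysis of the Stored Gradients

Define the biases
$$\delta_i^t:=\tilde c_i^{t+1}-\zeta_i^t-\nabla f_i(\theta^t),\qquad b_i^t:=c_i^{t+1}-\zeta_i^{\ell_i^{t+1}}-\nabla f_i(\theta^t).$$
Both vanish at $t=-1$, and we set them to zero before that. Smoothness gives $\|\delta_i^t\|_T\le D$. Let $B:=\|b_i^t\|_T$ and $Y:=B+\beta G/4$.

The vector $b_i^t$ equals $\delta_i^t$ if $i\in\mathcal S_t$, and $b_i^{t-1}+\nabla f_i(\theta^{t-1})-\nabla f_i(\theta^t)$ otherwise. Both alternatives are independent of $\mathcal S_t$, so $B^2\le pD^2+(1-p)Y^2$. Since $Y^2-B^2\le\beta GY/2$, we obtain $Y^2\le D^2+\lambda GY/2$. Hence
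$$B\le Y\le D+\lambda G/2\le D+G/8. \tag{7}$$

### B.2. Analysis of the Momentum

Let $b^t:=\frac1N\sum_ib_i^t$, so that $c^{t+1}=\nabla f(\theta^t)+b^t+z^{t+1}$, also at negative times. Then
$$(A_\alpha c)^s-\nabla f(\theta^t)=\sum_jw_j\big(\nabla f(\theta^{s-1-j})-\nabla f(\theta^t)\big)+\sum_jw_jb^{s-1-j}+(A_\alpha z)^s .$$
We use this with $(\alpha,s)=(\lambda,t+1)$ and with $(\alpha,s)=(\mu,t-\tau_i^t)$. In both cases the average of $(1-\beta)^s$ over $t$ is at most $(\tau+1/\beta)/T\le2\varepsilon^2$. By Lemma A.2, the last term has norm at most $Z:=\sqrt6\,\sigma\varepsilon$.

In the first case all shifts are fixed, and Lemma A.1 gives
$$M:=\|g^{t+1}-\nabla f(\theta^t)\|_T\le G/4+B+Z. \tag{8}$$

In the second case, (6) bounds the first sum by $(\tau+1+1/\beta)\beta G/4\le G/2$. It bounds the term $j=0$ of the second sum by $\mu\sqrt{\tau+1}\,B\le B$. The remaining terms of that sum have total length at most
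$$\sum_{l\ge1}\beta(1-\beta)^{\max\{l-1-\tau,\,0\}}\|b^{t-1-l}\|,$$
and these coefficients sum to $\beta\tau+1\le2$. Thus $\|u^{t-\tau_i^t}-\nabla f(\theta^t)\|_T\le G/2+3B+Z$. As $\|\nabla f(\theta^t)\|_T\le G+M$, inequalities (7) and (8) yield
$$\|u^{t-\tau_i^t}\|_T\le\tfrac94G+4D+2Z. \tag{9}$$

### B.3. Combination

Substitute $\tilde c_i^{\,r}=\nabla f_i(\theta^{r-1})+\delta_i^{r-1}+\zeta_i^{r-1}$ in (1), and compare all true gradients with $\nabla f_i(\theta^t)$. For $k<K$, orthogonality of the gradient errors and (6) give
$$\frac\beta K\Big\|\sum_{k'<k}\big(\nabla F(\theta_i^{t,k'};\xi_i^{t,k'})-\tilde c_i^{\,r}\big)\Big\|_T\le\beta\Big(\frac{2\sigma}{\sqrt K}+D+\frac{(\tau+1)\beta G}4+\sqrt{\tau+1}\,D\Big)\le2Z'+D+\frac G4,$$
where $Z':=\sigma\sqrt{S/T}$. By (6), the delay contributes at most $\tau\beta G/4\le G/8$ to $D$. Summing the local steps and using (9) and $\eta KL\le1/24$, we get
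$$D\le\frac G8+\frac1{24}\Big(\frac52G+5D+2Z+2Z'\Big),\qquad\text{that is,}\qquad 19D\le\frac{11}2G+2Z+2Z'.$$
Now (7) and (8) give $M\le\frac38G+D+Z\le\frac23G+3\sigma\varepsilon+\frac12Z'$. Therefore
$$M^2\le\tfrac89G^2+36\sigma^2\varepsilon^2+S\sigma^2/T.$$

Finally, smoothness and $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give
$$f(\theta^{t+1})\le f(\theta^t)-\frac\gamma2\Big(\|\nabla f(\theta^t)\|^2+(1-L\gamma)\|g^{t+1}\|^2-\|g^{t+1}-\nabla f(\theta^t)\|^2\Big).$$
Take expectations and sum over $t$. Since $L\gamma\le1/16$,
$$\|\nabla f(\theta^t)\|_T^2\le\frac{2\Delta}{\gamma T}-\frac{15}{16}G^2+M^2\le(8L\Delta+36\sigma^2)\varepsilon^2+\frac{S\sigma^2}T.\qquad\square$$

## C. Proof of Theorem 4.1

The stepsizes satisfy $\gamma=\beta\varepsilon\le\varepsilon$, $\gamma T=1/\varepsilon$ and $\eta K=T^{-1/2}\le\varepsilon$. By (3), local steps have length at most $\eta$, and global steps have length at most $\gamma$. So on every sample path, for $-1\le\ell\le t$,
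$$\|\nabla f_i(\theta_i^{\ell,k})-\nabla f_i(\theta^t)\|\le L\big(\varepsilon+\gamma(\tau+t-\ell)\big). \tag{10}$$

### C.1. Analysis of $\mathbb E\|g_i^{t,k}-\nabla f(\theta^t)\|$

Put $s:=t-\tau_i^t$. By (1) and Lemma A.1,
$$g_i^{t,k}-\nabla f(\theta^t)=\underbrace{\big(A_\mu(c-z)\big)^s-\nabla f(\theta^t)}_{\text{bias}}+\underbrace{(A_\mu z)^s}_{\text{noise}}+\underbrace{\beta\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\tilde c_i^{\,r}\big)}_{\text{correction}}.$$

**Bias.** For every integer $a\le t$,
$$c^a-z^a=\frac1{NK}\sum_{i',k'}\nabla f_{i'}\big(\theta_{i'}^{\ell_{i'}^a,k'}\big).$$
The mean age of a stored gradient is $\mathbb E[a-\ell_{i'}^a]\le\sum_{n\ge0}(1-p)^n=1/p\le1/\beta$. Hence (10) gives
$$\mathbb E\|c^a-z^a-\nabla f(\theta^t)\|\le L\big(2\varepsilon+\gamma(\tau+t-a)\big).$$
Take $a=s-j$, so that $t-a\le\tau+j$, and average with the weights $w_j$. Since $\gamma\sum_jjw_j\le\varepsilon$, the bias has expected norm at most $L(3\varepsilon+2\gamma\tau)$.

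**Noise.** Let $q:=1-\beta/2$. Then $(1-\beta)^{s/2}\le q^s\le q^t+(1-q)\tau_i^t$. By Lemma A.2 and $\beta/\sqrt{NK}\le1/\sqrt T$, the noise has expected norm at most
$$2\sigma\varepsilon+\sigma q^t+\frac{\sigma\tau_i^t}{2\sqrt T}.$$

**Correction.** Compare both vectors with $\nabla f_i(\theta^t)$. Each carries noise of expected norm at most $\sigma$. Their remaining errors are bounded by (10), with $\ell=t$ and with $\ell=r-1\ge t-\tau-1$. As $\beta\le1$ and $\gamma\le\varepsilon$, the correction has expected norm at most $2\beta\sigma+L(3\varepsilon+3\gamma\tau)$.

Add the three bounds and average. Since $\frac1T\sum_tq^t\le\frac2{\beta T}\le2\varepsilon$ by (4),
$$\frac1{NKT}\sum_{i,k,t}\mathbb E\|g_i^{t,k}-\nabla f(\theta^t)\|\le(6L+4\sigma)\varepsilon+2\beta\sigma+\frac{\bar\tau\sigma}{2\sqrt T}+5L\gamma\tau. \tag{11}$$

### C.2. Combination

For any vectors $x,y$, we have $\langle x,y/\|y\|\rangle\ge\|y\|-\|x-y\|\ge\|x\|-2\|x-y\|$. Apply this with $x=\nabla f(\theta^t)$ to each direction in (3). By smoothness,
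$$f(\theta^{t+1})\le f(\theta^t)-\gamma\|\nabla f(\theta^t)\|+\frac{2\gamma}{SK}\sum_{i\in\mathcal S_t}\sum_k\|g_i^{t,k}-\nabla f(\theta^t)\|+\frac{L\gamma^2}2 .$$
The set $\mathcal S_t$ is independent of $\big(\theta^t,(g_i^{t,k})_{i,k}\big)$. In expectation, the average over $\mathcal S_t$ thus equals the average over all clients. Sum over $t$, divide by $\gamma T=1/\varepsilon$, and use (11) and $\gamma\le\varepsilon$:
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|\le(\Delta+13L+8\sigma)\varepsilon+4\beta\sigma+\frac{\bar\tau\sigma}{\sqrt T}+10L\gamma\tau.\qquad\square$$

**Remark C.1** (Repeated Reads). A physical buffer may offer the same update in several consecutive rounds, a case outside the probability model of the original proofs. Suppose this happens on a nonrandom pattern. By Assumption 2.3, an update is then offered for at most $\tau+1$ rounds. So $c_i^a$ and $c_i^{a'}$ can hold the same report only if client $i$ is missed in $\max\{|a-a'|-\tau,0\}$ specified rounds, and this number replaces the exponent in (5). In Lemma A.2, $4\lambda$ becomes $4\lambda+2\beta\tau$. The bias estimate is unchanged, and a repeated update keeps the correction bound of the round in which it was first offered. Theorem 4.1 therefore holds with the additional term $2\sigma\varepsilon\sqrt{2\tau_{\max}S/N}$, which changes only the constants when $\tau_{\max}=\mathcal O(N/S)$.
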